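# INFINITELY DIVISIBLE CONVEX BIFUNCTIONS AND PROBLEMS OF LAGRANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The minimum cost in an autonomous convex problem of Lagrange, regarded as a bifunction of the endpoints, has convex roots of all orders under inf-multiplication. A converse is proved for co-finite convex bifunctions $E$ meeting two conditions: the stationary points of $E$ form a nonempty bounded set, and the effective domain of its graph function, or of the conjugate function, has interior points. Such an $E$ lies on a continuous one-parameter semigroup if and only if it has convex roots of all orders. If $E$ also satisfies a twist condition, this happens if and only if $E$ is the minimum cost in a convex problem of Lagrange. Neither smoothness nor strict convexity is assumed.

## 1. Introduction.

We identify a bifunction $F$ from $\mathsf R^n$ to $\mathsf R^n$ with its graph function, writing $F(a,b)$ for $(Fa)(b)$. *Inf-multiplication* is the operation

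$$(F_2F_1)(a,b)=\inf_c\{F_1(a,c)+F_2(c,b)\},\tag{1.1}$$

with $\infty-\infty=+\infty$. A linear transformation $A$ is represented by the indicator $\psi_A$ of its graph, and $\psi_I$ is the identity. Rockafellar [10] associated with each convex bifunction $F$ the family

$$E_F^{(\tau)}(a,b)=\inf\Big\{\int_0^\tau F(x(t),\dot x(t))\,dt\ \Big|\ x(0)=a,\ x(\tau)=b\Big\},\tag{1.2}$$

the arcs being absolutely continuous. He showed that this is a one-parameter semigroup of convex bifunctions [10, Theorem 1], which for $F=\psi_A$ reduces to $e^{\tau A}$.

Our subject is the range of this exponential. Given a convex function $E(a,b)$, how can one tell whether it is of the form $E_F^{(1)}$? It is necessary that $E$ be *infinitely divisible*: for each $m$ there must be a convex bifunction $K$ with $K^m=E$. This says that $E$ is the value of an $m$-stage problem with the same convex cost at every stage. Sufficiency is less evident, because roots of different orders need not be related to one another, and they need not approach $\psi_I$.

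Some terminology is needed for the answer. The *kernel* of $F$ is

$$k_F(a,p)=\sup_b\{p\cdot b-F(a,b)\},$$

and we put $h_F(a,p)=k_F(a,p)-a\cdot p$. A closed convex bifunction is *co-finite* if its kernel is finite everywhere [9, §38]. The regular convex bifunctions of [10] are co-finite, by [10, Theorem 4]. A *transition* of $F$ is a relation

$$(a,p)\xrightarrow{F}(b,q),\quad\text{meaning that}\quad(-p,q)\in\partial F(a,b).$$

A point $z\in\mathsf R^{2n}$ is *stationary* if $z\xrightarrow{F}z$. Three conditions on a co-finite $E$ will be considered.

**(A)** The stationary points of $E$ form a nonempty bounded set.

**(B)** The effective domain of the graph function of $E$, or that of its conjugate, has nonempty interior in $\mathsf R^{2n}$.

**(T)** If $(a,p)\xrightarrow{E}(b,q)$ and $(a',p')\xrightarrow{E}(b,q)$, then $a=a'$.

Every finite convex function of superlinear growth on $\mathsf R^{2n}$ gives a co-finite bifunction satisfying (A) and (B), but infinite values are allowed as well. For differentiable $E$, (T) is the usual *twist condition* that $a\mapsto\nabla_bE(a,b)$ be one-to-one.

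We prove in Theorem 5 that a co-finite $E$ satisfying (A) and (B) is infinitely divisible if and only if it lies on a continuous one-parameter semigroup of co-finite bifunctions. If (T) holds too, then $E$ is infinitely divisible if and only if $E=E_F^{(1)}$ for some convex $F$. Exact roots are not even required. It suffices that $E$ be a limit of powers $K_i^{m_i}$ of co-finite bifunctions, where each positive integer eventually divides $m_i$. No scaling or bound is imposed on the $K_i$.

The question has well-known relatives. An invertible real matrix has a real logarithm as soon as it has a real square root [2]; for bifunctions no finite number of roots will do (section 6). Kingman [7] proved that a nonsingular stochastic matrix lies on a Markov semigroup exactly when it has stochastic roots of all orders. For infinitely divisible measures on groups, see Heyer [4] and Dani and McCrudden [3]. In the calculus of variations, Moser [8] realized smooth monotone twist maps by Lagrangians which depend on time and are convex in the velocity only. The theory of the fully convex problem (1.2) in [10] and [11] starts from a given Lagrangian. We know of no earlier treatment of the converse question in that setting.

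The general plan is borrowed from probability and from the theory of compact semigroups [4], [5]: prove that the roots stay in a compact set, pass to a limit, and remove a compact group which appears at time zero. What must be supplied here is the compactness (Theorem 1) and the fact that the group is a Lie group (Theorem 2). Both come from convexity.

## 2. Co-finite bifunctions.

Let $\mathcal C$ be the set of co-finite convex bifunctions from $\mathsf R^n$ to $\mathsf R^n$. We use the following facts from [9, §§33, 35, 37]. The kernels of the elements of $\mathcal C$ are exactly the finite concave-convex functions, and

$$F(a,b)=\sup_p\{p\cdot b-k_F(a,p)\}.\tag{2.1}$$

We give $\mathcal C$ the topology of locally uniform convergence of kernels. A sequence converges if its kernels converge pointwise to a finite function. A set whose kernels are pointwise bounded is relatively compact, and these kernels are equi-Lipschitzian on bounded sets.

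The transition $(a,p)\xrightarrow{F}(b,q)$ is equivalent to

$$p\in\partial_ak_F(a,q),\qquad b\in\partial_qk_F(a,q),\tag{2.2}$$

where $\partial_a$ is taken in the concave sense. It implies $F(a,b)=q\cdot b-k_F(a,q)$. Thus $a$ and $q$ can be prescribed arbitrarily in a transition, and limits of transitions are transitions of the limit bifunction. The stationary points of $F$ are the saddle points of $h_F$.

If $F$ ranges over a compact set and $R>0$, then (2.1) and concavity give a constant $C_R$ such that

$$F(a,c)\ge R|c|-C_R\quad(|a|\le R),\qquad k_F(c,q)\le C_R(1+|c|)\quad(|q|\le R).\tag{2.3}$$

Note also that $F(c,b)\ge-k_F(c,0)$.

**LEMMA 1.** *Let $F_1,F_2\in\mathcal C$ have kernels $k_1,k_2$.*

(a) *$F_2F_1\in\mathcal C$, and the infimum in (1.1) is attained when finite.*

(b) *$(a,p)\to(b,q)$ is a transition of $F_2F_1$ if and only if there is a chain*

$$(a,p)\xrightarrow{F_1}(c,r)\xrightarrow{F_2}(b,q).$$

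*The points $c$ occurring in such chains are exactly the minimizers in (1.1). Moreover*

$$k_{F_2F_1}(a,q)=k_1(a,r)-r\cdot c+k_2(c,q),\tag{2.4}$$

*and $(c,r)$ is a saddle point of the right side.*

(c) *Let $F_1,F_2$ range over a compact set and $a,q$ over a bounded set. Then the chains in (b) remain bounded, and so do the points $c$ with $F_1(a,c)+F_2(c,b)\le\alpha$, for fixed $\alpha$. Multiplication in $\mathcal C$ is continuous.*

**PROOF.** By (2.3), $F_1(a,c)+F_2(c,b)$ tends to $+\infty$ with $|c|$, uniformly in $b$ and in the ranges described in (c). This gives attainment, lower semicontinuity of the product, and the second boundedness assertion. The kernel of the product is

$$k_{F_2F_1}(a,q)=\sup_c\{k_2(c,q)-F_1(a,c)\},\tag{2.5}$$

which is finite by (2.3). This proves (a).

Given a chain, addition of the two subgradient inequalities shows that $c$ is a minimizer and that $(a,p)\to(b,q)$ is a transition of the product. Conversely, take such a transition and any minimizer $c$. Then $b\in\partial_qk_2(c,q)$, and $(a,c)$ minimizes

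$$F_1(a',c')+p\cdot a'-k_2(c',q).$$

The last term is a finite convex function of $c'$. The sum rule therefore provides $r\in\partial_ck_2(c,q)$ with $(-p,r)\in\partial F_1(a,c)$, and we have a chain. The assertions about (2.4) follow from (2.2).

In a chain, $c$ attains the supremum (2.5). That supremum is bounded below, as one sees by testing a point of $\partial_pk_1(a,0)$. Hence $c$ is bounded by (2.3), and then $r,p,b$ are bounded by (2.2). Continuity follows on passing to the limit in chains and in (2.4). ∎

The next lemma shows that nothing is lost by looking for roots in $\mathcal C$.

**LEMMA 2.** *If $E\in\mathcal C$ has a convex $m$-th root, it has one in $\mathcal C$.*

**PROOF.** Let $K^m=E$ with $m\ge2$. No function $K(a,\cdot)$ is identically $+\infty$, since no $E(a,\cdot)$ is. So $k_K>-\infty$ everywhere. If the concave function $k_K(\cdot,p)$ took the value $+\infty$, it would consequently be $+\infty$ everywhere. Then $E=KK^{m-1}$ would force $k_E(\cdot,p)$ to take that value too. Hence $k_K$ is finite.

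Let $\bar K\in\mathcal C$ have this kernel, so that $\bar K(a,\cdot)$ is the lower semicontinuous hull of $K(a,\cdot)$. When $k_2$ is continuous, the supremum (2.5) is unaffected by replacing $F_1(a,\cdot)$ by its hull. By induction $K^j$ and $\bar K^j$ have the same kernel, and therefore $\bar K^m=E$. ∎

## 3. Compactness of roots.

**THEOREM 1.** *Let $E\in\mathcal C$ satisfy* (A) *and* (B). *Suppose that $K_i\in\mathcal C$ and $E_i=K_i^{m_i}\to E$. After passage to a subsequence, all the powers $K_i^j$, $0\le j\le m_i$, lie in one compact subset of $\mathcal C$.*

The proof depends on locating a stationary point of each root.

**LEMMA 3.** *Under these hypotheses, $K_i$ has a stationary point $z_i$ for all large $i$, and the sequence $z_i$ is bounded.*

**PROOF.** Let $S$ be the saddle set of $h_E$, and let $D$ be a product of two closed balls containing $S$ in its interior. The saddle points relative to $D$ of a finite concave-convex function form a nonempty compact convex set. Those in $\operatorname{int}D$ are global saddle points.

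For $h_E$ the relative saddle set meets $\operatorname{int}D$ in the compact set $S$, so by convexity it equals $S$. Cluster points of relative saddle points of $h_{E_i}$ thus belong to $S$. For large $i$, the global saddle set of $h_{E_i}$ therefore meets $\operatorname{int}D$ and misses the boundary of $D$. Being convex, it lies in $D$.

Fix such an $i$, and drop it from the notation. By Lemma 1, a stationary point of $K^m$ belongs to a cycle of transitions $(x_j,p_j)\xrightarrow{K}(x_{j+1},p_{j+1})$, with $j$ taken modulo $m$. Average the inequalities

$$K(a,b)\ge K(x_j,x_{j+1})-p_j\cdot(a-x_j)+p_{j+1}\cdot(b-x_{j+1}).$$

The products $p_j\cdot x_j$ cancel. If $\bar x,\bar p$ denote the means, convexity gives

$$K(a,b)\ge K(\bar x,\bar x)+\bar p\cdot(b-a).$$

Thus $(\bar x,\bar p)$ is stationary for $K$. It is then stationary for $K^m$, so it lies in $D$. ∎

**PROOF OF THEOREM 1.** We begin with (B). The conjugate of the graph function, evaluated at $(-p,q)$, is $\sup_a\{k_E(a,q)-a\cdot p\}$. For each $q$ this is finite for some $p$. If its domain has interior points, then so does each slice $q=\text{const}$ [9, Theorem 6.8], and consequently

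$$\text{for each }q,\text{ the function }k_E(\cdot,q)\text{ is affine on no line.}\tag{3.1}$$

The other alternative in (B) gives the same property for $k_E(a,\cdot)$. Now the transformation

$$k(a,p)\longmapsto-k(-p,a)$$

is a homeomorphism of $\mathcal C$ which reverses products, by (2.4). It preserves (A) and interchanges these two properties. We may therefore assume (3.1).

Pass to a subsequence along which the points $z_i=(x_i,p_i)$ of Lemma 3 converge. The substitution

$$F(a,b)\longmapsto F(a+x_i,b+x_i)-p_i\cdot(b-a)\tag{3.2}$$

respects products and merely translates $h_F$ by $z_i$. Apply it to $K_i$, and subtract the constant $K_i(x_i,x_i)=-h_{E_i}(z_i)/m_i$. These changes preserve the convergence of $E_i$, property (3.1) of the limit, and the assertion to be proved. Hence we can suppose that

$$K_i\ge0=K_i(0,0).$$

One may now wait at the origin at no cost, and deleting stages cannot increase a cost. For $j\le l$ this yields

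$$K_i^l(0,b)\le K_i^j(0,b),\qquad 0\le\inf_bK_i^j(a,b)\le\inf_bK_i^l(a,b).\tag{3.3}$$

Let $w_i(c)=\inf_bE_i(c,b)=-k_{E_i}(c,0)$. These convex functions are nonnegative and vanish at $0$. They converge locally uniformly to a function $w$ which is affine on no line.

Fix $a$. For $0\le j\le m_i$, let $c^\pm$ minimize $K_i^j(\pm a,c)+w_i(c)$. By (3.3) the minima are at most $\inf_bE_i^2(\pm a,b)$. Since $E_i^2\to E^2$, there is an $M$ independent of $i,j$ such that

$$K_i^j(\pm a,c^\pm)\le M,\qquad w_i(c^\pm)\le M.$$

Put $s=\frac12(c^++c^-)$. Convexity and (3.3) give

$$E_i(0,s)\le K_i^j(0,s)\le M,$$

so $s$ is bounded, by (2.3). It follows that both

$$w_i(\tfrac12c^+)\le\tfrac12M\qquad\text{and}\qquad w_i(-\tfrac12c^+)\le\tfrac12w_i(c^-)+\tfrac12w_i(-2s)$$

are bounded. If $c^+$ were unbounded, convexity would force $w$ to vanish on the whole line spanned by a limiting direction of $c^+$. This is impossible, so $c^+$ and $c^-=2s-c^+$ are bounded.

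Finally, let $k$ be the kernel of $K_i^j$. We have $k(\pm a,p)\ge p\cdot c^\pm-M$. By concavity and (3.3),

$$k(a,p)\le2k(0,p)-k(-a,p)\le2k_{E_i}(0,p)-p\cdot c^-+M.$$

The kernels are thus pointwise bounded, which proves the theorem. ∎

## 4. Embedding in a semigroup.

A *continuous semigroup* in $\mathcal C$ is a continuous family $E^{(\tau)}$, $0\le\tau<\infty$, with $E^{(\sigma)}E^{(\tau)}=E^{(\sigma+\tau)}$. Its initial member is idempotent but need not be $\psi_I$. Likewise, the identity of a subgroup of $\mathcal C$ may be any idempotent.

We first describe idempotents. The following is a convex form of the representation through recurrent points familiar in max-plus algebra [1].

**LEMMA 4.** *Let $\Pi\in\mathcal C$ satisfy $\Pi^2=\Pi$. Then $\Pi(x,x)\ge0$ for all $x$, and*

$$X=\{x\mid\Pi(x,x)=0\}$$

*is nonempty, closed and convex. If $G\in\mathcal C$ and $G\Pi=G$, then*

$$G(a,b)=\min_{x\in X}\{\Pi(a,x)+G(x,b)\}.\tag{4.1}$$

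**PROOF.** The inequality $\Pi(x,x)\le2\Pi(x,x)$ gives $\Pi(x,x)\ge0$. Thus $X$ is a level set of a closed convex function.

Suppose $\Pi(a,b)<\infty$, and let $J$ be the nonempty compact convex set of points $c$ with $\Pi(a,c)+\Pi(c,b)=\Pi(a,b)$. Since $\Pi^{N+2}=\Pi$, there are points $c_0,\dots,c_N$, necessarily in $J$, with

$$\Pi(a,c_0)+\sum_{j<N}\Pi(c_j,c_{j+1})+\Pi(c_N,b)=\Pi(a,b).$$

The middle sum is bounded above independently of $N$. Let $y,y'\in J$ be the means of $c_0,\dots,c_{N-1}$ and of $c_1,\dots,c_N$. Then $y'-y=O(1/N)$ and $\Pi(y,y')\le O(1/N)$. Any cluster point of $y$ belongs to $J\cap X$.

If now $G(a,b)$ is finite, choose $c$ with $G(a,b)=\Pi(a,c)+G(c,b)$. Choose $x\in X$ with $\Pi(a,c)=\Pi(a,x)+\Pi(x,c)$. Then $G(a,b)\ge\Pi(a,x)+G(x,b)$. The reverse inequality holds for every $x$. ∎

For groups of finite tropical matrices, a result related to the next one may be found in [6].

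**THEOREM 2.** *Every compact commutative subgroup $\Gamma$ of $\mathcal C$ is a Lie group.*

**PROOF.** Let $\Pi$ be the identity of $\Gamma$, and let $X$ be as in Lemma 4. For $G\in\Gamma$ with inverse $G'$, one has $G(x,y)+G'(y,x)\ge\Pi(x,x)\ge0$. Hence

$$R_G=\{(x,y)\in X\times X\mid G(x,y)+G'(y,x)=0\}$$

is closed and convex.

Every $x\in X$ has a partner $y$ with $(x,y)\in R_G$. Indeed, take $c$ with $G(x,c)+G'(c,x)=0$, and use (4.1) to write $G'(c,x)=\Pi(c,y)+G'(y,x)$ with $y\in X$. Then $G(x,y)+G'(y,x)\le0$.

The relation $R_{G'}$ is the inverse of $R_G$, and the composite of $R_{G_1}$ and $R_{G_2}$ is contained in $R_{G_2G_1}$. In particular $R_\Pi$ is an equivalence relation $\sim$ on $X$, and $\Gamma$ acts on its classes through the relations $R_G$.

Let $\mathcal A$ be the finite-dimensional space of affine functions on $X$ which are constant on classes. For $u\in\mathcal A$ define

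$$(Gu)(x)=u(y),\qquad(x,y)\in R_G.$$

This function is well defined and constant on classes, and it is affine because $R_G$ is convex. We thus have a linear representation of $\Gamma$.

The representation is continuous. If $G_i\to G$ and $(x,y_i)\in R_{G_i}$, the $y_i$ are bounded by Lemma 1(c). Also $G_i'\to G'$, since $\Gamma$ is compact. By (2.1), each cluster point $y$ of the $y_i$ satisfies $(x,y)\in R_G$. It remains to show that the representation is faithful.

The differences $x'-x$ with $x\sim x'$ form a symmetric convex set, so the cone they generate is a subspace $V$. We claim that the class of any $x\in\operatorname{ri}X$ is $(x+V)\cap X$. Given $x_1\sim x_1'$, write $x=\lambda x_1+(1-\lambda)x_2$ with $\lambda>0$ and $x_2\in X$. Convexity of $R_\Pi$ gives

$$x\sim x+\lambda(x_1'-x_1).$$

The class of $x$, being convex, is therefore a neighborhood of $x$ in $x+V$. The classes then partition the connected set $(x+V)\cap\operatorname{ri}X$ into relatively open pieces, so only one class occurs. The claim follows on taking closures.

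Suppose that $G$ acts trivially on $\mathcal A$. Linear functions vanishing on $V$ belong to $\mathcal A$, so $(x,y)\in R_G$ implies $y-x\in V$. By the claim, $(x,x)\in R_G$ for $x\in\operatorname{ri}X$, and hence for all $x\in X$. For such $x$, the inequalities

$$G(x,b)\le G(x,x)+\Pi(x,b),\qquad\Pi(x,b)\le G'(x,x)+G(x,b)$$

show that $G(x,\cdot)=G(x,x)+\Pi(x,\cdot)$. By induction,

$$G^N(x,\cdot)=N\,G(x,x)+\Pi(x,\cdot).$$

Compactness of $\Gamma$ forces $G(x,x)=0$. Thus $G$ and $\Pi$ agree on $X\times\mathsf R^n$, and $G=\Pi$ by (4.1). ∎

**THEOREM 3.** *Let $E\in\mathcal C$ satisfy* (A) *and* (B), *and suppose that $K_i^{m_i}\to E$, where $K_i\in\mathcal C$ and $m_i\to\infty$. Then there exist a continuous semigroup $E^{(\tau)}$ in $\mathcal C$, an element $U\in\mathcal C$ commuting with it, and an integer $\nu\ge1$ such that*

$$E=UE^{(1)},\qquad U^\nu=E^{(0)}.$$

*If every positive integer divides $m_i$ for all sufficiently large $i$, one can arrange that $E=E^{(1)}$.*

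**PROOF.** By Theorem 1 and the continuity of multiplication, we may assume that for each $T$ the powers $K_i^j$, $j\le Tm_i$, lie in a compact set. Passing to a further subsequence, we may also assume that the sets

$$\{(j/m_i,K_i^j)\mid j=0,1,\dots\}\subset[0,\infty)\times\mathcal C$$

converge in the sense of Kuratowski to a closed set $\Sigma$. Thus every cluster point of a sequence drawn from these sets is also the limit of such a sequence.

Let $\Sigma_t=\{G\mid(t,G)\in\Sigma\}$. These sets are nonempty, and the part of $\Sigma$ over any interval $[0,T]$ is compact. Their elements commute, $\Sigma_s\Sigma_t\subset\Sigma_{s+t}$, and $E\in\Sigma_1$. Subtracting exponents before going to the limit, we obtain

$$G_2\in G_1\Sigma_{t-s}\quad\text{if }G_1\in\Sigma_s,\ G_2\in\Sigma_t,\ s<t.\tag{4.2}$$

When $s=t$, the same relation holds after a possible interchange of $G_1$ and $G_2$.

The compact commutative semigroup $\Sigma_0$ has a minimal ideal $\Gamma$. This is a compact group, and $\Gamma=\Pi\Sigma_0$, where $\Pi$ is its identity [5]. Taking $G_1=\Pi$ in (4.2), we see that $\Pi G=G$ for all $G\in\Sigma_t$, $t>0$. We may therefore replace $\Sigma_0$ by $\Gamma$ without destroying closedness or (4.2). After this replacement each $\Sigma_t$ is a single orbit of $\Gamma$.

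Let $\Gamma_t$ be the stabilizer of the elements of $\Sigma_t$. These closed subgroups increase with $t$, by (4.2). Their intersection over $t>0$ is trivial, because an element of it fixes a cluster point of the sets $\Sigma_t$ as $t\downarrow0$, and such a point belongs to $\Gamma$. By Theorem 2, a decreasing family of closed subgroups of $\Gamma$ is eventually constant. Hence there is $t_0>0$ such that $\Gamma$ acts freely on $\Sigma_t$ for $t\le3t_0$. Within this range the factor in (4.2) is unique, so cancellation is permitted.

Fix $G_0\in\Sigma_{t_0}$. Let $\Omega$ be the compact Hausdorff space obtained from the part of $\Sigma$ over $[0,t_0]$ by identifying $(0,G)$ with $(t_0,G_0G)$. Multiply points of $\Omega$ as in $\Sigma$, cancelling a factor $(t_0,G_0)$ whenever the sum of the times reaches $t_0$. Cancellation makes this operation well defined and associative, and (4.2) supplies inverses. The operations have closed graphs and are therefore continuous.

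Thus $\Omega$ is a compact commutative group with $\Omega/\Gamma=\mathsf R/t_0\mathsf Z$. As an extension of one Lie group by another, it is a Lie group. It has a one-parameter subgroup lying over $t\mapsto t\bmod t_0$. This gives a continuous family $E^{(t)}\in\Sigma_t$, $0\le t<t_0$, with $E^{(0)}=\Pi$ and

$$E^{(s)}E^{(t)}=E^{(s+t)}\quad\text{for }s+t<t_0.$$

The formula $E^{(\tau)}=(E^{(\tau/N)})^N$, for $N$ large, extends it to a continuous semigroup with $E^{(\tau)}\in\Sigma_\tau$.

Write $\Gamma=\Gamma^\circ\times\Delta$, where $\Gamma^\circ$ is a torus and $\Delta$ is a finite group of order $\nu$. Since $E\in\Sigma_1$, we have $E=UGE^{(1)}$ with $U\in\Delta$ and $G\in\Gamma^\circ$. The element $G$ lies on a one-parameter subgroup of $\Gamma^\circ$. Multiplying $E^{(\tau)}$ by this subgroup, we obtain the first assertion.

If $\nu$ divides $m_i$ for large $i$, a cluster point of $K_i^{m_i/\nu}$ is a $\nu$-th root of $E$ in $\Sigma_{1/\nu}$. It has the form $GE^{(1/\nu)}$ with $G\in\Gamma$, so $E=G^\nu E^{(1)}$. Now $G^\nu\in\Gamma^\circ$, and it can be absorbed in the semigroup as before. ∎

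## 5. The case of twisted bifunctions.

Condition (T) serves to identify the initial member of the semigroup.

**LEMMA 5.** *If $E\in\mathcal C$ satisfies* (T), *and $\Pi\in\mathcal C$ is an idempotent with $E\Pi=E$, then $\Pi=\psi_I$.*

**PROOF.** Given $a$, take any transition $(a,p)\xrightarrow{E}(b,q)$. By Lemma 4 and Lemma 1(b), there are $x\in X$ and $r$ with $(x,r)\xrightarrow{E}(b,q)$. Then $x=a$ by (T), so $X=\mathsf R^n$.

It follows that $h_\Pi\ge0$. A concave function bounded below on $\mathsf R^n$ is constant, so $h_\Pi(a,q)$ depends only on $q$. Formula (2.5) then gives $h_{\Pi^2}=2h_\Pi$, whence $h_\Pi=0$. ∎

We must still produce a Lagrangian from the semigroup. When a Lagrangian is given in advance, its Hamiltonian governs the evolution of the kernel through a Hamilton–Jacobi equation [11]. This suggests differentiating the kernel at time zero.

**THEOREM 4.** *Let $E^{(\tau)}$ be a continuous semigroup in $\mathcal C$ with $E^{(0)}=\psi_I$. Then there exists $F\in\mathcal C$ such that $E^{(\tau)}=E_F^{(\tau)}$ for all $\tau>0$.*

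**PROOF.** Write $k_s,h_s$ for the functions associated with $E^{(s)}$. The operator

$$T_s(\zeta)=\{(-u,v)\mid u\in\partial_xh_s(\zeta),\ v\in\partial_ph_s(\zeta)\}$$

is monotone [9, §37]. By Lemma 1, for each $(a,q)$ and $N$ there is a chain $z_0\to\dots\to z_N$ of transitions of $E^{(s)}$, with $z_j=(x_j,p_j)$, $x_0=a$ and $p_N=q$. Put $\zeta_j=(x_j,p_{j+1})$. From (2.2) and (2.4),

$$\theta_j:=(p_{j+1}-p_j,\ x_{j+1}-x_j)\in T_s(\zeta_j),\tag{5.1}$$

$$k_{Ns}(a,q)=a\cdot p_0+\sum_{j<N}\big[h_s(\zeta_j)+x_j\cdot(p_{j+1}-p_j)\big].\tag{5.2}$$

The chains are bounded as long as $a$, $q$ and $Ns$ are bounded. The only transitions of $\psi_I$ are $z\to z$, so all the $z_j$ tend to $(a,q)$ as $Ns\to0$, uniformly for bounded $(a,q)$.

We first bound $h_s/s$. Fix $R\ge1$, and choose $\tau_R>0$ so that $|z_j-(a,q)|\le\frac14$ whenever $|(a,q)|\le R+1$ and $Ns\le\tau_R$. Let $s\le\tau_R$ and $N=\lfloor\tau_R/s\rfloor$. Given $|\zeta|\le R$ and $0\ne\theta\in T_s(\zeta)$, use the chain with $(a,q)=\zeta+\theta/|\theta|$. With $Q(x,p)=x\cdot p$, monotonicity yields

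$$Q(z_{j+1}-\zeta)-Q(z_j-\zeta)=\theta_j\cdot(\zeta_j-\zeta)\ge\theta\cdot(\zeta_j-\zeta)\ge\tfrac12|\theta|.$$

Since $|Q(z_j-\zeta)|\le1$, summation gives $|\theta|\le4/N\le8s/\tau_R$.

The functions $h_s/s$ are thus equi-Lipschitzian on each ball for small $s$. Taking $R=1$ and $(a,q)=0$ in (5.1) and (5.2), we find that $h_s(0)/s$ is bounded too. Hence, along some sequence $s\downarrow0$, the functions $h_s/s$ converge locally uniformly to a finite concave-convex function $H$. Let $F\in\mathcal C$ have kernel $H$. In what follows $s$ runs through this sequence, $\tau>0$ is fixed, and $N=\lfloor\tau/s\rfloor$.

To prove $E_F^{(\tau)}\ge E^{(\tau)}$, let $y$ be an absolutely continuous arc on $[0,\tau]$, and put $y_j=y(js)$. Take a chain as above with $a=y(0)$ and any $q$. By (5.1),

$$h_s(y_j,p_{j+1})\le h_s(\zeta_j)+(p_j-p_{j+1})\cdot(y_j-x_j).$$

Together with (5.2) this gives

$$\sum_{j<N}\big[p_{j+1}\cdot(y_{j+1}-y_j)-h_s(y_j,p_{j+1})\big]\ge q\cdot y_N-k_{Ns}(a,q).$$

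The $p_j$ are uniformly bounded. The left side therefore differs by $o(1)$ from $\int_0^\tau[p\cdot\dot y-H(y,p)]\,dt$ for a step function $p$, and this integral is at most $\int_0^\tau F(y,\dot y)\,dt$. Let $s\downarrow0$ and take the supremum over $q$. The result is

$$\int_0^\tau F(y,\dot y)\,dt\ge E^{(\tau)}(y(0),y(\tau)).$$

For the opposite inequality, suppose $E^{(\tau)}(a,b)<\infty$. By Lemma 1 there are uniformly bounded points $x_0=a,x_1,\dots,x_N$ with

$$\sum_{j<N}E^{(s)}(x_j,x_{j+1})+E^{(\tau-Ns)}(x_N,b)=E^{(\tau)}(a,b).\tag{5.3}$$

For each $R\ge0$, formula (2.1) provides a constant $C'_R$ such that, for small $s$,

$$E^{(s)}(x_j,x_{j+1})\ge R|x_{j+1}-x_j|-sC'_R,\qquad E^{(\tau-Ns)}(x_N,b)\ge R|b-x_N|-o(1).$$

Hence $x_N\to b$. Moreover, the polygonal arcs through the points $(js,x_j)$, continued as constants on $[Ns,\tau]$, have uniformly integrable derivatives. A subsequence converges uniformly, with derivatives converging weakly in $L^1$, to an absolutely continuous arc $x$ from $a$ to $b$.

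For any continuous function $p(t)$ we have

$$E^{(s)}(x_j,x_{j+1})\ge p(js)\cdot(x_{j+1}-x_j)-h_s(x_j,p(js)).$$

Inserting this in (5.3) and passing to the limit, we obtain

$$\int_0^\tau[p\cdot\dot x-H(x,p)]\,dt\le E^{(\tau)}(a,b).$$

By dominated convergence the inequality extends to bounded measurable $p$. The supremum of the left side over such $p$ is $\int_0^\tau F(x,\dot x)\,dt$. Thus $E_F^{(\tau)}(a,b)\le E^{(\tau)}(a,b)$. ∎

We can now assemble the answer to the question of section 1.

**THEOREM 5.** *Let $E$ be a co-finite convex bifunction satisfying* (A) *and* (B). *The following statements are equivalent.*

(a) *$E$ has a convex $m$-th root for every $m$.*

(b) *$E=\lim K_i^{m_i}$, where $K_i\in\mathcal C$ and every positive integer divides $m_i$ for all sufficiently large $i$.*

(c) *$E=E^{(1)}$ for a continuous semigroup $E^{(\tau)}$ in $\mathcal C$.*

*If $E$ also satisfies* (T), *they are equivalent to:*

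(d) *$E=E_F^{(1)}$ for some convex bifunction $F$.*

*In that case $F$ can be chosen co-finite, that is, with a finite Hamiltonian.*

**PROOF.** Lemma 2 shows that (a) implies (b), with $m_i=i!$. Theorem 3 shows that (b) implies (c), and (c) obviously implies (a). Statement (d) implies (a) by [10, Theorem 1]. If (c) and (T) hold, then $E^{(0)}=\psi_I$ by Lemma 5, and Theorem 4 gives (d) with $F\in\mathcal C$. ∎

**COROLLARY.** *Let $F_i$ be arbitrary convex bifunctions such that the $E_{F_i}^{(1)}$ are co-finite and converge to an $E\in\mathcal C$ satisfying* (A), (B) *and* (T). *Then $E=E_F^{(1)}$ for some $F\in\mathcal C$.*

**PROOF.** By Lemma 2, $E_{F_i}^{(1)}$ has a root of order $i!$ in $\mathcal C$. Thus (b) holds. ∎

## 6. Examples.

The first three examples have kernels of the form

$$k_E(a,p)=p\cdot Aa+g(p),$$

where $g$ is finite and convex and $1$ is not an eigenvalue of $A$. These bifunctions are regular [10, (3.8)]. They satisfy (A), and their stationary points have $p=0$.

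Their roots can be listed. If $K\in\mathcal C$ and $K^m=E$, then Lemma 3 (whose proof uses only (A)) and (3.3) show that $k_K(\cdot,0)$ is constant. The concave function $k_K(\cdot,p)+k_K(\cdot,-p)$ is then bounded below, hence constant. So $k_K(\cdot,p)$ is affine, and convexity in $p$ forces its slope to be linear in $p$. Thus $k_K(a,p)=p\cdot Ba+r(p)$ with $r$ convex. By (2.5), the equation $K^m=E$ becomes

$$B^m=A,\qquad g(p)=\sum_{j<m}r(B^{*j}p).\tag{6.1}$$

*No finite number of roots suffices.* Let $n=1$ and $A=2$, and fix an integer $M$. Take a smooth convex $r_0$ whose second derivative is not identically zero and is supported in $[1,\beta]$, where $1<\beta<2^{1/M}$. Put

$$g(p)=\sum_{j<M}r_0(2^{j/M}p).$$

Then $E$ satisfies (A), (B) and (T), and it has roots of all orders dividing $M$. If it has an $m$-th root, (6.1) shows that the support of $g''$ contains two points whose ratio has absolute value $2^{1-1/m}$. Therefore

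$$2^{1-1/m}\le\beta\,2^{1-1/M}<2,$$

which bounds $m$.

*The factor $U$ in Theorem 3 is needed.* Let $n=1$, $A=-2$ and $g(p)=p^2$. Conditions (A), (B) and (T) hold. By (6.1), $E$ has roots of all odd orders but no square root.

*Condition* (B) *cannot be omitted from the corollary, or from the implication* (b)$\Rightarrow$(c). Let $g=0$ and

$$A=\begin{pmatrix}-2&1\\0&-2\end{pmatrix}.$$

Then $E=\psi_A$ satisfies (A) and (T). The matrix $A$ is a limit of matrices with nonreal eigenvalues, and these have real logarithms. But $A$ has no real square root, so by (6.1) and Lemma 2, $E$ has no convex square root.

*Condition* (T) *cannot be omitted from* (d). Let $n=1$, and let $E(a,b)$ be $a^2$ for $b=0$ and $+\infty$ otherwise. This bifunction is regular and idempotent, and it satisfies (A) and (B). Suppose $E=E_F^{(1)}$ with $F$ convex. The effective domain of the graph function of $F$ must then project onto the whole $x$-axis. If it is a line, the dynamics are affine and cannot bring every initial point to $0$. Otherwise it has an interior point $(0,v)$ with $v\ne0$. An admissible arc ending at $0$ can then be prolonged with velocity $v$ for a short time. Its last portion of length $1$ has cost less than $+\infty$ and ends away from $0$, a contradiction.

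We do not know whether (A) and (B) can be dropped from the equivalence of (a) and (c). Nor is it asserted that the generator in (d) is unique, or that it is regular in the sense of [10].
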